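# Zero-Norm Distance to Controllability of Sparse Networks: Rows, Columns, and Superconcentrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-norm distance to controllability (ZNDC) $r_c$ of an uncontrollable pair $(A,B)$ is the least number of entries of $[A,B]$ that must be changed to make it controllable. We ask how it compares with the least numbers $a$ of rows and $s$ of columns that must be changed, when every entry is available. We prove that $\max\{a,s\}\le r_c\le\min\{as,\,40d\max\{a,s\}\}$ whenever at least half of the states have in-degree at most $d$, where $d\ge2$ and the in-degree counts the state itself and the inputs. No spectral assumption is needed. The proof wires a superconcentrator through states of the network. We then show that the product $as$ is attained for all $a$ and $s$, so that the worst case is $\Theta(t\min\{t,d\})$ for $t=\max\{a,s\}$ and $d\ge3$. Superconcentrators cannot be avoided: for some networks of average in-degree at most three, $r_c$ equals the size of the smallest one. Finally, for rational data and fixed $d$, we give a polynomial-time $O(\log n)$-approximation of ZNDC for networks with $n$ states. This ratio has the optimal order for $d\ge4$ unless P = NP.

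**Keywords:** Network controllability, sparse perturbations, actuator placement, superconcentrators, approximation algorithms

## I. Introduction

An uncontrollable network can be repaired by attaching new actuators or by altering its couplings. The first remedy has been studied at length; see the survey [2]. In particular, Olshevsky [3] showed that the minimal controllability problem (MCP) can be approximated within a factor $O(\log n)$, and that this order is optimal unless P = NP. The second remedy has mostly been studied for structured systems, whose nonzero entries are independent parameters. There the least number of new links can be found in polynomial time when all links are allowed [4], [5], and it equals the least number of new dedicated inputs (see [1, Remark 2]).

For numerically given systems, Zhang, Xia, Zhan and Sun [1] introduced the zero-norm distance to controllability (ZNDC) and proved it NP-hard to compute. They bounded it above by $n-\operatorname{rank}B$ and below by the number of dedicated inputs that would have to be added. They reported an example in which this lower bound is 2 and ZNDC is 3, and proposed two heuristics without approximation guarantees.

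This suggests a question that, to our knowledge, has not been raised: *how much more does it cost to rewire a network than to actuate it, and what accounts for the difference?* Adding a dedicated input turns out to be as good as freeing a whole row of $[A,B]$. A changed entry must also take its signal from somewhere, so the number of columns to be freed matters too. Once $a$ rows and $s$ columns are chosen, they still have to be connected. Different modes may require different pairings, and providing all of them directly takes $as$ entries. We determine when $O(a+s)$ entries are guaranteed to suffice.

Throughout, every entry of $[A,B]$ may be perturbed, and $d$ is the median in-degree defined in Section II. Our contributions are as follows.

- **Bounds:** ZNDC lies between $\max\{a,s\}$ and $\min\{as,\,40d\max\{a,s\}\}$.
- **Tightness:** For all $a,s$, some single-input system with $d\le s+2$ has ZNDC $as$. Another, of average in-degree at most three, has ZNDC equal to the least size of a superconcentrator (cycles allowed) with $s$ inputs and $a$ outputs.
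- **Algorithm:** For rational data, ZNDC has a deterministic polynomial-time $O(d\log n)$-approximation. For each fixed $d\ge4$, this order is optimal unless P = NP.

Linear-size superconcentrators are due to Valiant [6], as is the observation that nonsingular minors force disjoint paths in a linear circuit. The view of controllers as relays that communicate through a plant appears in Park and Sahai [7]. The difficulty here is that the relays are states with their own dynamics, which may block transmission at exactly the modes to be repaired.

Section II defines the three distances, and Section III collects feasibility criteria. Sections IV–VII treat complexity, bounds, tightness and the algorithm, in that order. Examples and conclusions follow.

*Notations:* $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $X$ and columns $Y$ is $M_{X,Y}$, and a bar over a set denotes its complement. The columns of the identity indexed by $J$ form the matrix $I_J$. "Generic" means outside a proper algebraic subset.

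## II. Problem Formulation

Consider the system
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\quad m\ge1,$$
with $(A,B)$ uncontrollable. A *pattern* is a set $E\subseteq[n]\times[n+m]$. It is *feasible* if $[A,B]+\Delta$ is a controllable pair for some real $\Delta=[\Delta A,\Delta B]$ supported on $E$. Almost every such $\Delta$ then works.

**Definition 1.** The ZNDC $r_c$ is the least size of a feasible pattern [1]. The *row distance* $r_{\rm row}$ and the *column distance* $r_{\rm col}$ are the least numbers of rows and of columns, respectively, met by a feasible pattern. We put $r_*=\max\{r_{\rm row},r_{\rm col}\}$.

Clearly $r_*\le r_c$. Also $r_c\le n$, because the *chain* $\{(1,n+1),(2,1),\dots,(n,n-1)\}$ is feasible. Indeed, put the value $\tau$ on it and divide the perturbed pair by $\tau$. As $\tau\to\infty$, the result tends to a controllable pair.

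For a state $i$, let
$$N_i=\{i\}\cup\{j:[A,B]_{ij}\ne0\},$$
and call $|N_i|$ its *in-degree*. The *median in-degree* $d=d(A,B)$ is the least integer $d\ge2$ such that at least $n/2$ states have in-degree at most $d$. It is at most twice the average in-degree.

**Definition 2.** An *$(s,a)$-superconcentrator* is a digraph with $s$ inputs, which have no incoming edges, $a$ outputs, which have no outgoing edges, and any number of internal vertices. For every $k\le\min\{s,a\}$, any $k$ inputs must be joined to any $k$ outputs by $k$ vertex-disjoint paths. Cycles are allowed. The least number of edges of such a digraph is $\mathrm{sc}(s,a)$.

The complete bipartite digraph gives $\mathrm{sc}(s,a)\le as$. Pippenger [8] proved that $\mathrm{sc}(t,t)\le40t$ for all $t$. Superconcentrators with $O(t)$ edges can be built deterministically in polynomial time [9].

## III. Feasibility of a Perturbation Pattern

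Put $Q(\lambda)=[\lambda I-A,\,-B]$. By the PBH test, the perturbed pair is controllable if and only if $Q(\lambda)-\Delta$ has rank $n$ for every $\lambda\in\mathbb C$.

An index $j\in[n+m]$ is *excited* if $j>n$, or if row $j$ of $(\lambda I-A)^{-1}B$ is not identically zero. The *$E$-reachable* indices form the smallest set that contains the excited ones and obeys the following rule: if $j$ is in the set, $(i,j)\in E$ and $[(\lambda I-A)^{-1}]_{li}\not\equiv0$, then $l$ is in the set. The rule always applies with $l=i$.

The next criterion goes back to Corfmat and Morse [10] and is contained in [1, Theorem 1]. We include a short proof.

**Lemma 1.** A pattern $E$ is feasible if

(a) for each $\lambda\in\mathbb C$, some $\Delta$ supported on $E$ gives $\operatorname{rank}(Q(\lambda)-\Delta)=n$; and

(b) every index is $E$-reachable.

Condition (a) is also necessary.

**Proof.** Necessity of (a) follows from the PBH test. For sufficiency, regard the entries $\delta_{ij}$ of $\Delta$, $(i,j)\in E$, as indeterminates. Let $G=(\lambda I-A-\Delta A)^{-1}$, and let $\xi_j$ be row $j$ of $\begin{bmatrix}G(B+\Delta B)\\ I_m\end{bmatrix}$. Then $\partial\xi_l/\partial\delta_{ij}=G_{li}\xi_j$ for $l\le n$. By (b) and induction, no $\xi_j$ is identically zero.

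Suppose $E$ is infeasible. The pair is then uncontrollable over the field $\mathbb R(\delta)$. By the Kalman decomposition and Gauss's lemma, the $n\times n$ minors of $Q(\lambda)-\Delta$ have a common factor $f\in\mathbb R[\lambda,\delta]$ of positive degree in $\lambda$. By (a), $f$ involves some $\delta_{ij}$. The minors that avoid column $j$ do not involve $\delta_{ij}$, so they all vanish. If $j>n$, they include the characteristic polynomial, which is impossible. If $j\le n$, Cramer's rule gives $\xi_j=0$, again a contradiction. ∎

A pair $(X,Y)$ *covers* $E$ if each $(i,j)\in E$ has $i\in X$ or $j\in Y$. Define
$$\rho_\lambda(X,Y)=\operatorname{rank}Q(\lambda)_{\bar X,\bar Y}+|X|+|Y|.$$

**Lemma 2** (König-type theorem for mixed matrices [11], [12]). The maximum rank of $Q(\lambda)-\Delta$ over all $\Delta$ supported on $E$ equals the minimum of $\rho_\lambda(X,Y)$ over all covers of $E$.

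Let $k_\lambda=n-\operatorname{rank}Q(\lambda)$. The left and right kernels of $Q(\lambda)$ have dimensions $k_\lambda$ and $k_\lambda+m$. Let $\alpha_\lambda(X)$ and $\beta_\lambda(Y)$ be the dimensions of their projections onto the coordinates in $X$ and in $Y$, respectively. Both are matroid rank functions.

**Lemma 3.** $\rho_\lambda(X,Y)\ge n-k_\lambda+\alpha_\lambda(X)+\beta_\lambda(Y)$, with equality if $X$ or $Y$ is empty.

**Proof.** Drop $\lambda$ from the notation. Counting kernel vectors that vanish on $X$, or on $Y$, gives
$$\operatorname{rank}Q_{\bar X,[n+m]}=n-k-|X|+\alpha(X),\qquad \operatorname{rank}Q_{[n],\bar Y}=n-k-|Y|+\beta(Y).$$
By the Frobenius rank inequality, $\operatorname{rank}Q_{\bar X,\bar Y}$ is at least the sum of these two ranks minus $n-k$. ∎

Call a row set $J$ *admissible* if $\alpha_\lambda(J)=k_\lambda$ for all $\lambda$. By the PBH test, this says that $(A,[B,I_J])$ is controllable. Call a column set $C$ *admissible* if it contains an excited index and $\beta_\lambda(C)\ge k_\lambda$ for all $\lambda$.

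**Lemma 4.**

1. The rows met by a feasible pattern form an admissible set, and so do the columns.
2. If $J$ is admissible and every $i\in J$ has an entry $(i,j)\in E$ with $j$ being $E$-reachable, then every index is $E$-reachable.
3. If $J$ and $C$ are admissible, then $J\times C$ is feasible.

**Proof.** 1) Let the rows be $J$ and the columns be $C$. The rank conditions follow from Lemmas 2 and 3, applied to the covers $(J,\emptyset)$ and $(\emptyset,C)$. If $C$ had no excited index, then $\Delta B=0$ and $\Delta A(\lambda I-A)^{-1}B=0$. The transfer function from $u$ to $x$, and hence the controllable subspace, would be unchanged.

2) Since $(A,[B,I_J])$ is controllable, $(\lambda I-A)^{-1}[B,I_J]$ has no zero row. So each state is excited or is obtained by the rule from some $i\in J$.

3) A cover of $J\times C$ has $X\supseteq J$ or $Y\supseteq C$. Lemmas 2 and 3 give condition (a), and part 2 gives condition (b). ∎

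Thus $r_{\rm row}$ and $r_{\rm col}$ are the least sizes of admissible sets. In particular, $r_{\rm row}$ is exactly the dedicated-input lower bound of [1, Theorem 3].

## IV. Computational Complexity

Bounded in-degree does not remove the logarithmic barrier of the MCP. The proof adapts the hitting-set reduction of [3].

**Proposition 1.** For some $c>0$, it is NP-hard to approximate $r_c$ within $c\log n$, even for rational single-input systems in which every in-degree is at most 4.

**Proof.** Take a hitting-set instance with nonempty sets $T_1,\dots,T_p$. Create one state for each element. For each $T_l$, create a directed path with one state for each member of $T_l$, and let the state of that member drive it. Let $t_l$ be the last state of the path. Give all edges weight 1, and give $A$ distinct integer diagonal entries.

The graph is acyclic, so each state $v$ has a rational left eigenvector $y_v$ for the simple eigenvalue $A_{vv}$. Every ancestor of $t_l$ has a unique path to $t_l$. Hence the support of $y_{t_l}$ consists of the $l$th path and the elements of $T_l$. Choose the input vector $b$ so that $y_v^\top b=0$ for $v\in\{t_1,\dots,t_p\}$ and $y_v^\top b=1$ otherwise. All in-degrees are at most 4.

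A row set is admissible if and only if it meets the support of every $y_{t_l}$. A state on the $l$th path can be replaced by any element of $T_l$, so $r_{\rm row}$ is the hitting number. A generic change of $b$ on an admissible set makes every $y_v^\top b$ nonzero, so $r_c=r_{\rm row}$. The construction takes polynomial time, and hitting set is NP-hard to approximate within some constant multiple of the logarithm of the instance size [13]. ∎

## V. Upper and Lower Bounds

**Theorem 1.** Every uncontrollable pair of median in-degree $d$ satisfies
$$r_*\le r_c\le\min\{r_{\rm row}\,r_{\rm col},\ 40\,d\,r_*\}.$$

The proof rests on the following construction. Let $J$ and $C$ be admissible. Take a $(|C|,|J|)$-superconcentrator. Label its inputs by $C$, its outputs by $J$, and its internal vertices by distinct states outside $J$. An input may share its label with a non-input vertex. For a vertex $v$, define the column set $L(v)=\{v\}$ if $v$ is an input, and $L(v)=N_v$ if $v$ is internal. Put
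$$E=\bigcup_{\text{edges }v\to w}\{w\}\times L(v).\tag{1}$$

A signal injected into row $v$ need not appear in $x_v$ at a given frequency. It must appear in one of the variables of that row, and (1) reads all of them.

**Lemma 5.** The pattern (1) is feasible.

**Proof.** The set $C$ contains an excited index, and the superconcentrator has a path from it to each output. Every edge $v\to w$ contributes the entry $(w,v)$. So all labels along these paths are $E$-reachable, and Lemma 4(2) gives condition (b).

For condition (a), fix $\lambda$ and a cover $(X,Y)$ of $E$. Put
$$z=\min\{|J\setminus X|,\ |C\setminus Y|\}.$$
There are $z$ vertex-disjoint paths from inputs in $C\setminus Y$ to outputs in $J\setminus X$. On each path, take the last non-output vertex $v$ with $L(v)\not\subseteq Y$. It exists because the first vertex qualifies. Its successor $w$ lies in $X$, since $(X,Y)$ covers $\{w\}\times L(v)$. So $w$ is not the output of the path. It is therefore internal, and $N_w\subseteq Y$ by the choice of $v$.

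These successors form a set $Z\subseteq X\setminus J$ of size $z$. The rows of $Q(\lambda)$ indexed by $Z$ vanish outside $Y$. Restoring them does not change the rank of $Q(\lambda)_{\bar X,\bar Y}$. By Lemma 3,
$$\rho_\lambda(X,Y)=z+\rho_\lambda(X\setminus Z,Y)\ge z+n-k_\lambda+\alpha_\lambda(X\setminus Z)+\beta_\lambda(Y).$$
Since $Z\cap J=\emptyset$, admissibility gives
$$\alpha_\lambda(X\setminus Z)\ge k_\lambda-|J\setminus X|,\qquad \beta_\lambda(Y)\ge k_\lambda-|C\setminus Y|.$$
One of these two ranks is thus at least $k_\lambda-z$, and the other is nonnegative. Hence $\rho_\lambda(X,Y)\ge n$, and Lemma 2 gives (a). ∎

**Proof of Theorem 1.** The lower bound is immediate, and the product bound is Lemma 4(3). Put $t=r_*$. If $n\le80t$, then $r_c\le n\le40dt$.

Otherwise, take minimum admissible sets $J$ and $C$. At least $39t$ states outside $J$ have in-degree at most $d$. Take a $(t,t)$-superconcentrator with at most $40t$ edges. Each output has an incoming edge, so at most $39t$ internal vertices have one. Delete the other internal vertices and the surplus inputs and outputs. Label the remaining internal vertices by those low-degree states. The pattern (1) has at most $40dt$ entries, and it is feasible by Lemma 5. ∎

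## VI. Tightness of the Bounds

**Theorem 2.** Let $a,s\ge1$. There are real single-input systems with $r_{\rm row}=a$ and $r_{\rm col}=s$ of each of the following kinds:

1. the median in-degree is at most $s+2$, and $r_c=as$;
2. the average in-degree is at most 3, and $r_c=\mathrm{sc}(s,a)$.

**Corollary 1.** Let $t\ge1$ and $d\ge3$. The largest ZNDC of a system with $r_*\le t$ and median in-degree at most $d$ lies between $t\min\{t,d-2\}$ and $t\min\{t,40d\}$.

**Proof.** Use Theorem 1, and Theorem 2(1) with $a=t$ and $s=\min\{t,d-2\}$. ∎

By part 2, any proof that $r_c=O(r_*)$ at bounded average in-degree also proves that $\mathrm{sc}(t,t)=O(t)$.

To prove Theorem 2, we must prevent states from serving as relays, including the states introduced for that very purpose. We first prescribe the desired equations at each of many modes. We then realize all of them in one system.

### A. The equations at each mode

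Fix $a$, $s$ and an integer $D\ge1$. Let $q>D$ be a prime, large in terms of these three numbers. Take disjoint sets $J$ and $C$ of sizes $a$ and $s$. A *demand* is a pair of nonempty sets $J'\subseteq J$ and $C'\subseteq C$ of equal size. List the demands as $(J_\ell,C_\ell)$, $\ell\in[p]$, each occurring $\mu=\lceil\ln^2q\rceil\ge3$ times. Put $\nu=(D+1)q+a+s+1$.

The states are the elements of the following disjoint sets.

- The *terminals* $J\cup C$.
- The *ports* $\Omega=[D]\times\mathbb F_q$.
- The *light states* $H=\mathbb F_q^2$. A light state $h$ has the ports $\Omega(h)=\{(j,h_1+jh_2):j\in[D]\}$. Two light states share at most one port.
- The *core* $S=S_1\cup\dots\cup S_p$. Each $S_\ell$ consists of a block $S_{\ell0}$ of size $p\nu+1$ and blocks $S_{\ell g}$ of size $\nu$, for $g\in[p]\setminus\{\ell\}$.
- A set $R$ of *relays*, possibly empty.

There are $q^2$ light states and only $O(q\ln^4q)$ terminals, ports and core states. The states in
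$$P_\ell=S_\ell\cup\bigcup_{g\in[p]\setminus\{\ell\}}S_{g\ell}$$
are called *private* to $\ell$. Each state is private to at most two values of $\ell$.

With distinct negative numbers $\gamma_v$, define a base system $(A_0,b_0)$ by
$$\begin{aligned}
\dot x_v&=\ell x_v &&(v\in S_\ell),\\
\dot x_h&=\gamma_hx_h+\textstyle\sum_{w\in\Omega(h)}x_w+u &&(h\in H),\\
\dot x_v&=\gamma_vx_v+u &&(v\in J\cup C\cup\Omega\cup R).
\end{aligned}$$
Write $Q_0(\lambda)=[\lambda I-A_0,-b_0]$.

Fix $\ell\in[p]$, a map $\pi_\ell:S\setminus P_\ell\to[q]$, and a port $\omega_\ell(h)\in\Omega(h)$ for each $h\in H$. Let $\Delta$ vanish on the rows and columns in $P_\ell$. Write $F_v$ and $\Delta_v$ for the linear forms in $(x,u)$ given by row $v$ of $Q_0(\ell)$ and of $\Delta$.

We define a homogeneous linear system $\Sigma_\ell(\Delta)$. Its unknowns are $u$, the $x_v$ with $v\notin P_\ell$, and $\nu$ further unknowns: $z_0,z_1,\dots,z_q$, and $z_v$ for $v\in\Omega\cup J\cup C$. Each $v\notin P_\ell$ has a *state equation*
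$$F_v+\zeta_v=\Delta_v,\qquad
\zeta_v=\begin{cases}z_{\pi_\ell(v)},&v\in S,\\ z_v,&v\in(\Omega\cup J\cup C)\setminus J_\ell,\\ 0,&v\in J_\ell\cup H\cup R.\end{cases}\tag{2}$$
In addition there are $\nu$ *constraints*:
$$u=0,\qquad x_v=0\ \ (v\in(J\cup C)\setminus C_\ell),\qquad z_v=0\ \ (v\in J_\ell),\tag{3}$$
$$x_w+\sum_{h:\,\omega_\ell(h)=w}F_h=0\qquad(w\in\Omega),\tag{4}$$
$$\sum_{v:\,\pi_\ell(v)=j}(F_v+z_j)=z_j\qquad(j\in[q]).\tag{5}$$
The number of unknowns exceeds the number of equations by one, and $z_0$ occurs in no equation.

### B. Simultaneous realization

**Lemma 6.** For any maps $\pi_\ell,\omega_\ell$, and suitable relay rates $\gamma_v$, there is a real single-input pair $(A,b)$ with the following properties.

1. The rows of $[A,b]$ in $H\cup R$ are those of $[A_0,b_0]$. The other rows vanish in the columns $R$ and do not depend on $R$.
2. Every state is excited, and $Q(\lambda)$ has full row rank for $\lambda\notin[p]$.
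3. Let $\ell\in[p]$, and let $\Delta$ vanish on the rows and columns in $P_\ell$. Then $Q(\ell)-\Delta$ has full row rank if and only if the equations of $\Sigma_\ell(\Delta)$ are linearly independent.

**Proof.** *Step 1: the form of the system.* The coefficient matrix of $\Sigma_\ell(\Delta)$ is
$$\begin{bmatrix}(Q_0(\ell)-\Delta)_{\bar P_\ell,\bar P_\ell}&U_\ell^\circ\\ V_\ell^\circ&\Gamma_\ell\end{bmatrix},\tag{6}$$
where $\Gamma_\ell$ is $\nu\times\nu$ and only the upper left block depends on $\Delta$. The matrix $U_\ell^\circ$ vanishes on the rows $H\cup R$, and $V_\ell^\circ$ vanishes on the columns $R$.

Since $p\ge3$, we can choose nonzero numbers $\epsilon_{g\ell}$, $g\in[p]\setminus\{\ell\}$, with $\sum_g\epsilon_{g\ell}=0$. Let $\tau>0$. Extend $U_\ell^\circ$ to a matrix $U_\ell$ with $n$ rows, and $V_\ell^\circ$ to a matrix $V_\ell$ with $n+1$ columns. Both are zero on $S_\ell$. On $S_{g\ell}$ their blocks are, respectively,
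$$\tau I\qquad\text{and}\qquad(\ell-g)\Big(\tau\epsilon_{g\ell}I+\frac{I-\Gamma_\ell}{(p-1)\tau}\Big).\tag{7}$$
Let $U_0$ be an $n\times(p\nu+1)$ matrix vanishing on the rows $H\cup R$. Let $V_0$ be a $(p\nu+1)\times(n+1)$ matrix vanishing on the columns $R$. Set
$$[A,b]=[A_0,b_0]+\sum_{g=0}^pU_gV_g.$$
We will choose $\tau,U_0,V_0$ independently of $R$, so property 1 holds.

*Step 2: invertible pivots.* Fix $\ell\in[p]$. The rows $S_\ell\setminus S_{\ell0}$ of $[U_g]_{g\in[p]\setminus\{\ell\}}$ form a square matrix $\tau I+O(1)$ as $\tau\to\infty$. The same columns of the stacked $V_g$ form a matrix $\tau\Lambda+O(1)$, with $\Lambda$ diagonal and invertible. Fix $\tau$ so large that these matrices are invertible for all $\ell$.

Let $\tilde U$ and $\tilde V$ collect the $U_g$ and the $V_g$ with $g\in\{0,\dots,p\}\setminus\{\ell\}$. The rows $S_\ell$ of $\tilde U$ form a square matrix, and so do the columns $S_\ell$ of $\tilde V$. By the preceding paragraph, both are invertible for generic $U_0$ and $V_0$.

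*Step 3: property 3.* Put $M=Q_0(\ell)-\Delta$, so that
$$Q(\ell)-\Delta=(M-U_\ell V_\ell)-\tilde U\tilde V.$$
The first term vanishes on the rows $S_\ell$ and on the columns $S_\ell$. The matrix $\tilde U\tilde V$ has rank $|S_\ell|$ and an invertible $S_\ell\times S_\ell$ block, so its Schur complement with respect to that block is zero. The corresponding Schur complement of $Q(\ell)-\Delta$ is therefore $M'-U_\ell'V_\ell'$, where primes denote deletion of $S_\ell$.

This is also the Schur complement of $I$ in
$$\begin{bmatrix}M'&U_\ell'\\ V_\ell'&I\end{bmatrix}.$$
In $M'$, the rows and columns $S_{g\ell}$ contain only the diagonal block $(\ell-g)I$. Eliminating these blocks changes only the lower right corner. By (7), that corner becomes
$$I-\sum_{g\in[p]\setminus\{\ell\}}\Big(\tau^2\epsilon_{g\ell}I+\frac{I-\Gamma_\ell}{p-1}\Big)=\Gamma_\ell.$$
We have reached (6). Schur complementation preserves the dimension of the left kernel, which proves property 3.

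*Step 4: property 2.* First let $R=\emptyset$, and put $Q_1(\lambda)=Q_0(\lambda)-\sum_{g=1}^pU_gV_g$. For $\lambda\notin[p]$, the matrix $\lambda I-A_0$ is triangular in a suitable order, with at most one zero on the diagonal. So the left kernel of $Q_1(\lambda)$ has dimension at most $p\nu+1$. It is nonzero for only finitely many $\lambda$.

No nonzero vector $y$ in this kernel is supported on $H$. Indeed, the columns in $H$ force $y_h=0$ except for at most one $h$, and the input column forces that entry to vanish too. Hence, for generic $U_0$, we have $y^\top U_0\ne0$ for every nonzero $y$ in any of these kernels. Fix such a $U_0$, satisfying Step 2 and having no zero row outside $H$.

Suppose that $y^\top Q(\lambda)=0$ with $y\ne0$ and $\lambda\notin[p]$. Then
$$y^\top Q_1(\lambda)=(y^\top U_0)V_0,\qquad y^\top U_0\ne0.$$
Up to scaling of $y$, the pairs $(\lambda,y)$ form a family of complex dimension $n$. Each imposes $n+1$ independent affine conditions on $V_0$. The matrices $V_0$ admitting such a pair therefore lie in a proper algebraic subset. A generic real $V_0$ avoids this subset, satisfies Step 2, and makes every entry of $b$ nonzero. In particular, all states are excited.

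Now add the relays, with rates outside the spectrum of the matrix $A$ just obtained. They are excited. If $\lambda\notin[p]$ is not a relay rate, $Q(\lambda)$ has full row rank by block triangularity. If $\lambda=\gamma_v$ with $v\in R$, deleting column $v$ leaves a nonsingular matrix, as expansion along row $v$ shows. ∎

### C. Choice of the maps

Let $Y\subseteq T$ be sets of non-relay states. We say that $\ell$ *masks* $(T,Y)$ if

- (M1) $T\cap P_\ell=\emptyset$;
- (M2) $\pi_\ell$ is injective on $T\cap S$;
- (M3) for each $h\in T\cap H$, the port $\omega_\ell(h)$ lies neither in $Y$ nor in $\Omega(y)$ for any $y\in(Y\cap H)\setminus\{h\}$.

**Lemma 7.** For large $q$, the maps can be chosen so that the following holds. For every demand and every $Y\subseteq T$ with $|T|\le2as$ and $|Y|<D$, some $\ell$ carrying that demand masks $(T,Y)$.

**Proof.** Choose all values of all the maps independently and uniformly. Fix a demand and a pair $(T,Y)$. Condition (M1) fails for at most $4as$ values of $\ell$. For any other $\ell$, (M2) has probability at least $1/2$ when $q$ is large. Each $y\in Y$ excludes at most one of the $D$ ports of a given $h$, so (M3) has probability at least $D^{-2as}$.

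There are $q^{O(1)}$ choices of the demand and the pair. The total probability of failure is thus at most
$$q^{O(1)}\big(1-\tfrac12D^{-2as}\big)^{\mu-4as},$$
which tends to zero because $\mu\ge\ln^2q$. ∎

From now on, $(A,b)$ is the system of Lemma 6 for these maps.

**Lemma 8.** Let $T$ contain every non-relay state that indexes a nonzero row or column of $\Delta$, and let $\ell$ mask $(T,Y)$. Remove from $\Sigma_\ell(\Delta)$ the state equations of $J_\ell\cup R$. The remaining equations imply $u=0$ and $x_y=0$ for all $y\in(Y\cup J)\setminus C_\ell$.

**Proof.** For $u$ and the terminals, this is (3).

Let $y\in Y\cap S$ and $j=\pi_\ell(y)$. By (M2), every other $v$ with $\pi_\ell(v)=j$ lies outside $T$, so (2) gives $F_v+z_j=0$. Then (5) gives $F_y=0$. Since $F_y=(\ell-g)x_y$ for some $g\ne\ell$, we get $x_y=0$.

For $h\in H\setminus T$, (2) gives $F_h=0$. If $y\in Y$ is a port, (4) and (M3) therefore give $x_y=0$. If $y\in Y$ is light, then (4) gives
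$$(\ell-\gamma_y)x_y=F_y+\sum_{w\in\Omega(y)}x_w=F_y-\sum_{h:\,\omega_\ell(h)\in\Omega(y)}F_h.$$
The last sum contains $h=y$, and by (M3) it contains no other member of $T$. So $x_y=0$. ∎

### D. Proof of Theorem 2

Identify an entry $(i,j)$ with an edge $j\to i$.

*Superconcentrators are feasible.* Let $E$ be a superconcentrator with inputs $C$, outputs $J$ and internal vertices in $R$. By Lemmas 1 and 6, it suffices to find, for each $\ell\in[p]$, a $\Delta$ supported on $E$ that makes $\Sigma_\ell(\Delta)$ independent. Put ones on a family of disjoint paths from $C_\ell$ to $J_\ell$, and zeros elsewhere.

Consider a solution of $\Sigma_\ell(\Delta)$. By (3), $u=0$ and $x$ vanishes on the terminals outside $C_\ell$. All $F_h$ vanish, so (4) makes $x$ vanish on $\Omega$, and then on $H$. Equations (2) and (5) give $z_1=\dots=z_q=0$, and then $x=0$ on $S\setminus P_\ell$.

For $v\in J_\ell\cup R$, equation (2) says that $(\ell-\gamma_v)x_v$ equals the value of $x$ at the predecessor of $v$, or zero if $v$ is on no path. Following the paths backwards from $J_\ell$ shows that $x=0$ everywhere. Every $z_v$ then vanishes, and only $z_0$ is free. The solution space has dimension one, so the equations are independent.

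In particular $J\times C$ is feasible. Hence $r_c\le as$, $r_{\rm row}\le a$ and $r_{\rm col}\le s$.

*Part 1.* Take $D=s$ and $R=\emptyset$. For large $q$ most states are light, and these have in-degree $s+2$.

Suppose $|E|<as$. Some row $i\in J$ contains fewer than $s$ entries of $E$. Let $Y$ be the set of states indexing their columns, and choose $c\in C\setminus Y$. Let $T$ be the set of states indexing a row or column of $E$. By Lemma 7, some $\ell$ with demand $(\{i\},\{c\})$ masks $(T,Y)$.

For any $\Delta$ supported on $E$, the state equation of $i$ involves only $u$, $x_i$ and the $x_y$ with $y\in Y$. By Lemma 8, it follows from the other equations. So $Q(\ell)-\Delta$ is rank deficient, and $E$ is infeasible. Thus $r_c=as$. Since $r_c\le r_{\rm row}r_{\rm col}$, we also get $r_{\rm row}=a$ and $r_{\rm col}=s$.

*Part 2.* Take $D=as+1$. Relays have in-degree 2 and do not affect the other in-degrees. So we can take $|R|\ge as$ large enough that the average in-degree is at most 3. A minimum superconcentrator needs at most $as$ internal vertices, so $r_c\le\mathrm{sc}(s,a)$.

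Conversely, let $E$ be feasible with $|E|\le as$, and let $\Delta$ witness this. Let $T$ be the set of non-relay states indexing a row or column of $E$, and let $Y$ be those indexing a column. For any demand, choose an $\ell$ that carries it and masks $(T,Y)$.

The equations of $\Sigma_\ell(\Delta)$ are independent. By Lemma 8, modulo the other equations, the state equations of $J_\ell\cup R$ involve only the $x_v$ with $v\in C_\ell\cup R$. Hence the square matrix
$$(Q_0(\ell)-\Delta)_{J_\ell\cup R,\ C_\ell\cup R}$$
is nonsingular. A nonzero term of its determinant gives a bijection $\phi:J_\ell\cup R\to C_\ell\cup R$ such that, for every $v$, either $(v,\phi(v))\in E$ or $\phi(v)=v$. Iterating $\phi$ from the members of $J_\ell$ traces, backwards, disjoint paths in $E$ from $C_\ell$ to $J_\ell$ through $R$.

So $E$ contains a superconcentrator from $C$ to $J$, and $r_c=\mathrm{sc}(s,a)$. Finally, apply this conclusion to the product of a minimum admissible row set and a minimum admissible column set, which has at most $as$ entries. It must meet every row in $J$ and every column in $C$. Hence $r_{\rm row}=a$ and $r_{\rm col}=s$. ∎

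**Remark 1.** The systems in Theorem 2 are very large compared with $a$ and $s$, and they have a small proportion of dense rows. Corollary 1 concerns the median in-degree. We do not determine the best dependence on the maximum or average in-degree.

## VII. Algorithm

The objective of the greedy method in [1] is not submodular, as noted there. Theorem 1 lets us choose rows and columns separately, and both of these problems are submodular. Define
$$f(J)=\sum_\lambda\alpha_\lambda(J),\qquad g(C)=\chi(C)+\sum_\lambda\min\{k_\lambda,\beta_\lambda(C)\},$$
where the sums run over the distinct eigenvalues of $A$. Here $\chi(C)=1$ if $C$ contains an excited index, and $\chi(C)=0$ otherwise. The admissible sets are exactly the maximizers of $f$ and $g$.

**Algorithm 1**

1. Starting from $J=\emptyset$, repeatedly add a row with the largest increase in $f$, until $J$ is admissible.
2. Obtain an admissible $C$ from $g$ in the same way.
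3. Build a $(|C|,|J|)$-superconcentrator of linear size, using [9].
4. If enough states outside $J$ have in-degree at most $d$, use them to label the internal vertices and return (1). Otherwise return the chain.

**Theorem 3.** For rational $(A,B)$ of median in-degree $d$, Algorithm 1 runs in deterministic polynomial time. It returns a feasible pattern with at most $\kappa d\,(1+\ln(n+1))\,r_c$ entries, where $\kappa$ is an absolute constant.

**Proof.** Both $f$ and $g$ are integer-valued, nondecreasing and submodular, and both vanish at $\emptyset$. They are at most $n+1$, because $\sum_\lambda k_\lambda\le n$. For such functions, Wolsey's theorem [14] says that the greedy maximizer is at most $1+\ln(n+1)$ times as large as the smallest one. Thus
$$t:=\max\{|J|,|C|\}\le(1+\ln(n+1))\,r_c.$$

For a suitable constant $\kappa$, the superconcentrator has at most $\kappa t$ edges and at most $(\kappa-1)t$ internal vertices. If the labeling succeeds, Lemma 5 gives a feasible pattern of size at most $\kappa dt$. If it fails, then $n/2<\kappa t$, and the chain has $n<\kappa dt$ entries.

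The values of $f$ and $g$ are determined by ranks of submatrices of $Q(\lambda)$ and by the nonzero rows of the controllability matrix. Factor the characteristic polynomial over $\mathbb Q$ in polynomial time [15]. Let $K$ be the companion matrix of an irreducible factor of degree $e$. A rational pencil $\lambda M_1+M_0$ has the same rank at all roots of this factor. That rank is $\operatorname{rank}(M_1\otimes K+M_0\otimes I_e)/e$, so exact rational arithmetic suffices. ∎

By Proposition 1, the order $\log n$ cannot be improved for any fixed $d\ge4$ unless P = NP.

## VIII. Typical Examples

**Example 1** (Columns cannot be ignored). Consider the $n=2p+1$ states
$$\dot x_0=0,\qquad \dot x_l=lx_l+x_0,\qquad \dot y_l=ly_l+u\qquad(l\in[p]).$$
All in-degrees are at most 2. One dedicated input at $x_0$ gives controllability, so $r_{\rm row}=1$. At $\lambda=l$ we have $k_\lambda=1$, and the right kernel is supported on $\{x_l,y_l\}$. Hence $r_c\ge r_{\rm col}\ge(n-1)/2$. The dedicated-input bound alone can therefore be off by a factor linear in $n$.

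**Example 2** (Undirected networks). Let $A$ be symmetric, or more generally normal, with arbitrary in-degrees. If $y^\top Q(\lambda)=0$, then the complex conjugate of $y$, padded with zeros, lies in the right kernel. So $\beta_\lambda(Y)\ge\alpha_\lambda(Y\cap[n])$.

Let $J$ be a minimum admissible row set, and let $E=\{(j,j):j\in J\}$. Every cover of $E$ has $J\subseteq X\cup Y$, so $\alpha_\lambda(X)+\beta_\lambda(Y)\ge k_\lambda$, and condition (a) of Lemma 1 holds. If every state is excited, then $r_c=r_{\rm row}$. In general, adding $J\times\{n+1\}$ gives $r_c\le2r_{\rm row}$.

**Example 3** (Idle states help). Take the system in the proof of Theorem 2(2), with $a=s=t$. Without relays, the only superconcentrator available is complete bipartite, and the same proof gives $r_c=t^2$. Now append $39t$ relays $\dot x_v=\gamma_vx_v+u$. They drive nothing and create no uncontrollable mode, yet the ZNDC becomes at most $40t$.

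## IX. Conclusions

We have compared the entrywise distance to controllability with its rowwise and columnwise counterparts, when all entries may be changed. At bounded median in-degree, ZNDC equals the larger of the two up to a constant factor, which yields a logarithmic approximation algorithm. In general it can be their product, and the worst-case ratio grows linearly with the median in-degree. The linear bound is proved with superconcentrators, and some sparse networks have no cheaper repair. The best dependence on the maximum in-degree remains open.
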